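\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem*{assstar}{Assumption 4*}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Bs}{B^s_{p,q}}
\newcommand{\fs}{f_{\mathrm{str}}}
\newcommand{\fh}{\hat f_{\mathrm{str}}}
\newcommand{\rd}{\,\mathrm{d}}

\title{\bf A Short Proof of the Learning Rate of\\ Deep Feature Instrumental Variable Regression}
\author{Claude}
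\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{Kim25}, which bounds the projected risk of \emph{deep feature instrumental variable} (DFIV) regression when the structural function belongs to a Besov space. A single exponential moment bound handles both stages of the algorithm and replaces the data-dependent covers of the original argument. The resulting oracle inequality holds sample by sample, so the restricted, regularized and unregularized estimators are treated together. For approximation, we glue local spline fits by an adaptive partition of unity and emulate the result with two hidden sigmoid layers. We recover the rate with the same logarithmic factors over the whole range of Besov parameters, including discontinuous targets. Beyond textbook facts, the only result we quote is the classical spline decomposition of Besov functions.
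\end{abstract}

\section{Introduction}

In nonparametric instrumental variable (NPIV) regression \citep{Newey03}, an outcome $Y$, a treatment $X$ and an instrument $Z$ are related by
\begin{equation}\label{eqn:npiv}
Y=\fs(X)+\xi,\qquad \E[\xi\mid Z]=0,
\end{equation}
where the noise $\xi$ may be correlated with $X$. The structural function $\fs$ therefore solves $T\fs=\E[Y\mid Z]$ for the unknown operator $Tf=\E[f(X)\mid Z]$. The DFIV algorithm of \citet{Xu21} solves this equation with two neural networks. For each candidate $\psi$, Stage 1 estimates $T\psi$ by regressing $\psi(X)$ on $Z$. Stage 2 then selects the candidate whose estimate best predicts $Y$.

\citet[Theorem 3.1]{Kim25} bounded the projected risk of this estimator over Besov balls, and their optimality and adaptivity results for DFIV rest on that bound. The proof has to overcome two difficulties. First, the Stage 1 fit need not depend continuously on $\psi$, yet its error must be controlled at a data-dependent $\psi$. Second, one needs a small network that approximates $\fs$ at the improved rate allowed by the smoothing of $T$, and that also has bounded Besov norm.

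\begin{table}[t]
\caption{The two proofs compared. Appendix numbers in the middle column refer to \citet{Kim25}.}
\label{tab:main}
\begin{center}\small
\begin{tabular}{@{}p{2.1cm}p{6.4cm}p{5cm}@{}}
\toprule
\bf Step & \bf Original proof & \bf This paper\\
\midrule
Estimation & Adapted regression oracle inequality, two extended covers, four suprema (C.1--C.6) & Lemma~\ref{thm:conc}, applied twice\\[2pt]
Regularization & Second pass through the argument (D.1) & Same oracle inequality\\[2pt]
Networks & Quoted Sobolev bounds; product, monomial, indicator and tail errors (B.1--B.2) & Two identities (Lemma~\ref{thm:emul})\\[2pt]
Splines & Quoted adaptive recovery theorem, then a projection correction (B.3, C.7) & One stopping rule, proved in full (Proposition~\ref{thm:spline})\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Our contributions.} We resolve both difficulties by elementary means; see Table~\ref{tab:main}.
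\begin{itemize}[leftmargin=2em]
\item We compare empirical and population excess losses for \emph{all} pairs of networks at once (Lemma~\ref{thm:conc}). It then does not matter which pairs the algorithm selects, and a two-stage oracle inequality follows in a few lines (Proposition~\ref{thm:oracle}).
\item We approximate $\fs$ by a convex combination of local fits (Proposition~\ref{thm:spline}). The approximant inherits from these fits the orthogonality needed to exploit the smoothing of $T$. It also inherits a uniform bound which keeps the output clipping inactive, a point left implicit for discontinuous targets in the original proof.
\item We turn splines into networks by replacing $y_+^r$ with $y^r\sigma(y/\epsilon)$ (Lemma~\ref{thm:emul}). Derivatives of the error need only stay bounded, so no fine analysis near the knots is required.
\end{itemize}
As by-products, the depth can be independent of the dimension, the squared Besov norm is an admissible penalty, and the two samples may be dependent. Section~\ref{sec:bk} fixes the setting, Section~\ref{sec:main} states the theorem and Section~\ref{sec:sketch} outlines the argument. Complete proofs are in the appendix.

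\subsection{Comparison with Existing Works}

\paragraph{Error analysis of two-stage estimators.} Optimal NPIV rates were obtained for sieve estimators by \citet{Chen11} and for kernel estimators by \citet{Meunier24}. \citet{Chen25} study optimization and generalization of a mean-field variant of DFIV. For the Besov rate of DFIV we know of no proof other than that of \citet{Kim25}. The theorem, its assumptions, the form of the error decomposition and the idea of controlling the Besov norm in Stage 2 are all theirs. Taking a union bound over pairs of a regression target and a fit is a familiar device in offline reinforcement learning \citep{Antos08,ChenJiang19}; a close relative of Lemma~\ref{thm:conc} is Proposition A.3 of \citet{Nguyen25}. Subtracting a quadratic term to obtain fast rates is also standard \citep[see][]{Liang15}.

\paragraph{Approximation ability of DNNs.} The route from Besov spaces to networks through B-splines follows \citet{Suzuki19}, who, like \citet{Kim25}, relies on the adaptive recovery theorem of \citet{Dung11}. Emulating polynomials by finite differences of the activation is classical \citep{Mhaskar96}. Constant-depth approximation with smooth activations is known for $L^\infty$-Sobolev targets \citep{Ryck21,Liu26}. Our spline construction combines known tools: refinement in the manner of \citet{Birman67}, the weighted partition of unity of hierarchical B-splines \citep[see][]{Buffa15}, gluing of local fits \citep{Melenk96}, a Durrmeyer-type averaging operator, and frequency envelopes \citep{Tao01}.

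\section{Background and DFIV Algorithm}\label{sec:bk}

\subsection{Instrumental Variable Regression}

Let $X,Z$ take values in $\XX=[0,1]^{d_x}$, $\ZZ=[0,1]^{d_z}$, with laws $\PP_\XX,\PP_\ZZ$. We define $Tf(z)$ at every $z$ through a fixed conditional distribution of $X$ given $Z$, so $T$ does not increase the supremum norm. We write $\norm{\cdot}$ for the norm of $L^2(\PP_\ZZ)$ and $\norm{\cdot}_u$ for the Lebesgue $L^u$ (quasi-)norm on the unit cube. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed parameters of the model and the network classes. They never depend on sample sizes, resolutions, or the function being approximated.

\begin{ass}[noise]\label{ass:noise}
Given $Z$, the residual $\eta=Y-T\fs(Z)$ is $\sigma_1$-subgaussian: $\E[e^{t\eta}\mid Z]\le e^{\sigma_1^2t^2/2}$ for all $t\in\RR$.
\end{ass}

\paragraph{Besov spaces.} Fix $0<p,q\le\infty$, $s>0$ and an integer $r>s$. On $[0,1]^d$ let $w_{r,p}(f,t)=\sup_{|h|\le t}\norm{\Delta_h^rf}_p$, where the $r$th difference $\Delta_h^rf(x)$ is set to zero if $x+rh$ leaves the cube. The seminorm $|f|_{\Bs}$ is the $L^q(\mathrm{d}t/t)$ norm of $t^{-s}w_{r,p}(f,t)$, and
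\[
\norm{f}_{\Bs}=\norm{f}_p+|f|_{\Bs}\asymp\norm{f}_p+\norm{(2^{js}w_{r,p}(f,2^{-j}))_{j\ge0}}_{\ell^q}.
\]
When $s>d/p$, elements of $\Bs$ are understood to be continuous.

\begin{ass}[structural function]\label{ass:str}
$\norm{\fs}_{\Bs}\le1$ and $|\fs|\le C$, where $s>d_x(1/p-1/2)_+$. If $s\le d_x/p$, then $\PP_\XX$ has a bounded density.
\end{ass}

\paragraph{B-splines.} The cardinal B-spline
\begin{equation}\label{eqn:iota}
\iota_r(t)=\frac1{r!}\sum_{j=0}^{r+1}(-1)^j\binom{r+1}{j}(t-j)_+^r
\end{equation}
is positive on $(0,r+1)$ and zero elsewhere. An index $\alpha=(k,\ell)$ with $k\ge0$ and $\ell\in\{-r,\dots,2^k-1\}^d$ has \emph{level} $|\alpha|=k$. It defines $\omega_\alpha(x)=\prod_i\iota_r(2^kx_i-\ell_i)$, whose support in $[0,1]^d$ is a box $\Omega_\alpha$. On the cube, the B-splines of one level sum to $1$ and their supports have bounded overlap. Each is a nonnegative combination of at most $(r+2)^d$ B-splines of the next level, called its \emph{children}. In particular the spaces $P_k=\operatorname{span}\{\omega_\alpha:|\alpha|=k\}$ increase with $k$. We quote the following result.

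\begin{thm}[{\citealp[Section 5]{DeVore88}}]\label{thm:dp}
Let $0<p,q\le\infty$ and $0<s<r$. Every $f\in\Bs([0,1]^d)$ is the sum in $L^p$ of a series $\sum_{k\ge0}f_k$ with $f_k\in P_k$ and $\norm{(2^{ks}\norm{f_k}_p)_{k\ge0}}_{\ell^q}\lesssim\norm{f}_{\Bs}$.
\end{thm}

\subsection{Deep Feature Instrumental Variable Regression}

We observe i.i.d.\ copies $(x_i,z_i)_{i\le m}$ of $(X,Z)$ and i.i.d.\ copies $(\tilde y_i,\tilde z_i)_{i\le n}$ of $(Y,Z)$, with $m,n\ge2$. Let $\FF_x,\FF_z$ be function classes on $\XX,\ZZ$, let $\Psi\subseteq\FF_x$, and let $\lambda R\ge0$ be a penalty. The two stages are
\begin{align}
\hat T\psi&\in\operatorname*{arg\,min}_{\phi\in\FF_z}\ \frac1m\sum_{i=1}^m\big(\psi(x_i)-\phi(z_i)\big)^2\qquad(\psi\in\FF_x),\label{eqn:s1}\\
\fh&\in\operatorname*{arg\,min}_{\psi\in\Psi}\ \frac1n\sum_{i=1}^n\big(\tilde y_i-\hat T\psi(\tilde z_i)\big)^2+\lambda R(\psi).\label{eqn:s2}
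\end{align}
Any measurable choice of minimizers is allowed. As the infimum in \eqref{eqn:s2} may not be attained, we only ask that $\fh$ comes within $1/n$ of it.

\paragraph{Smooth DNN class.} A network of depth $L$ consists of $L$ affine maps, with the sigmoid $\sigma(t)=(1+e^{-t})^{-1}$ applied coordinatewise between them. The class $\FF_{\mathrm{DNN}}(L,W,S,M)$ contains the clipped outputs of such networks with width $W$ and at most $S$ nonzero parameters, all in $[-M,M]$. The clip is a fixed smooth $1$-Lipschitz map into $[-\bar C,\bar C]$ that equals the identity on $[-\underline C,\underline C]$. As in \citet{Kim25}, the levels $\bar C>\underline C>C$ of $\FF_x$ are arbitrary, and the lower level of $\FF_z$ exceeds the upper level of $\FF_x$. For constants $L$ and $a$ we abbreviate
\[
\FF(N)=\FF_{\mathrm{DNN}}\big(L,\lceil aN\rceil,\lceil aN\rceil,aN^a\big),\qquad N\ge1.
\]

\section{Theoretical Analysis of DFIV}\label{sec:main}

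\subsection{Link and Smoothness Conditions}

Let $\Pi_k$ be the orthogonal projection onto $P_k$ in $L^2(\mu)$. Here $\mu$ is Lebesgue measure on the cube or, more generally, any measure whose density lies between two positive constants.

\begin{ass}[link condition]\label{ass:link}
For some $\gamma_1\ge0$, all $k\ge0$ and all $f\in\Bs(\XX)$,
\[
\norm{T(f-\Pi_kf)}\lesssim2^{-\gamma_1k}\norm{f-\Pi_kf}_{L^2(\PP_\XX)}.
\]
\end{ass}

The difficulty of Stage 1 is governed by one of two conditions. In both, $0<p',q'\le\infty$ and $s'>d_z(1/p'-1/2)_+$, and $\PP_\ZZ$ has a bounded density if $s'\le d_z/p'$.

\begin{ass}[smoothness of $T$]\label{ass:smooth}
$\norm{Tf}_{B^{s'}_{p',q'}}\le C_T\norm{f}_{\Bs}$ for all $f\in\Bs(\XX)$.
\end{ass}

\begin{assstar}
$\norm{T\psi}_{B^{s'}_{p',q'}}\le C_T$ for all clipped networks $\psi$ on $\XX$, whatever their size.
\end{assstar}

\subsection{Projected Upper Bound}

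Define the network sizes $N_x=m^{\frac{d_x}{2s+2\gamma_1+d_x}}$, $N_z=(m\wedge n)^{\frac{d_z}{2s'+d_z}}$ and the rate
\[
\varepsilon_{m,n}^2=m^{-\frac{2s+2\gamma_1}{2s+2\gamma_1+d_x}}\log m+(m\wedge n)^{-\frac{2s'}{2s'+d_z}}\log(m\wedge n).
\]

\begin{thm}[{projected upper bound; \citealp[Theorem 3.1]{Kim25}}]\label{thm:main}
Let Assumptions \ref{ass:noise}--\ref{ass:link} hold. Take $\FF_x=\FF(N_x)$ and $\FF_z=\FF(N_z)$, each with any fixed depth $L\ge3$ and a sufficiently large constant $a$. Suppose that one of the following holds.
\begin{enumerate}[label={\upshape(\alph*)},leftmargin=2em,itemsep=0pt]
\item Assumption \ref{ass:smooth}, $\lambda=0$ and $\Psi=\{\psi\in\FF_x:|\psi|_{\Bs}\le C_W\}$ for a sufficiently large constant $C_W$.
\item Assumption \ref{ass:smooth}, $\lambda\asymp\varepsilon_{m,n}^2$, $\Psi=\FF_x$, and $R(\psi)=|\psi|_{\Bs}^{\bar q}$ or $\norm{\psi}_{\Bs}^{\bar q}$ with $\bar q\ge2$.
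\item Assumption 4*, $\lambda=0$ and $\Psi=\FF_x$.
\end{enumerate}
Then
\[
\E\,\norm{T\fh-T\fs}_{L^2(\PP_\ZZ)}^2\lesssim\varepsilon_{m,n}^2.
\]
\end{thm}

\begin{rmk}
Three points in the printed statement of \citet{Kim25} need interpretation. We read them as the original proof requires.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item \emph{Depth.} The printed depth is $\lceil\log_2d\rceil+1$, which for $d=1$ would leave only clipped affine maps. The network actually built there has one hidden layer followed by a multiplication network, so its depth is at least $3$. Theorem~\ref{thm:main} covers that depth in every dimension, and the printed depth whenever $d\ge3$.
\item \emph{Projection.} The inner product defining $\Pi_k$ is not specified there. We allow that of $L^2(\XX)$, with no further condition on $\PP_\XX$, and that of $L^2(\PP_\XX)$ when the density is bounded above and below. The original proof adds a projected residual to its approximant while retaining the bounds on coefficients and Besov norm. That step can fail for a degenerate inner product, and we make no claim in that case.\footnote{Take $d_x=1$, $s<1$, $f(x)=\min_{j\ge2}(|x-2^{-j}|\wedge x)^s$, and let $\PP_\XX$ consist of atoms at $2^{-j}$ and $2^{-j}+2^{-2^j}$ for $j\ge2$. At level $j+O(1)$, any $L^2(\PP_\XX)$-projection of the H\"older function $f$ interpolates it at the $j$th pair of atoms, and so has slope doubly exponential in $j$.}
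\item \emph{Density.} The density condition on $\PP_\ZZ$ is printed only in Assumption 4, but is used under Assumption 4* as well. Without it, a Besov bound with $s'\le d_z/p'$ need not constrain $T\psi$ on a set carrying $\PP_\ZZ$.
\end{enumerate}
\end{rmk}

\section{Proof Sketch of DFIV Upper Bound}\label{sec:sketch}

Write $\Ap(\psi)=\inf_{\phi\in\FF_z}\norm{\phi-T\psi}^2$ for the Stage 1 approximation error. The excess loss $(\psi(X)-\phi(Z))^2-(\psi(X)-T\psi(Z))^2$ has mean $\norm{\phi-T\psi}^2$. Unlike the map $\hat T$, it is Lipschitz in $(\psi,\phi)$, so a fixed net of $\FF_x\times\FF_z$ controls it uniformly. Applying the same bound to Stage 2 gives, for every $\psi\in\Psi$,
\[
\norm{T\fh-T\fs}^2+\lambda R(\fh)\lesssim\norm{T\psi-T\fs}^2+\lambda R(\psi)+\Ap(\psi)+\Ap(\fh)+\Gamma,\qquad\E\Gamma\lesssim\varepsilon_{m,n}^2.
\]
The term $\Ap(\fh)$ is uniformly small in cases (a) and (c), and is absorbed by the penalty in case (b).

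To find a good $\psi$, start from the partition of unity formed by the B-splines of level $K$, where $2^{Kd_x}\asymp N_x$. Split a B-spline into its children whenever $\fs$ is poorly approximated on its support. This ends with $1=\sum_\alpha w_\alpha\omega_\alpha$, a sum of $O(N_x)$ terms. We set $g=\sum_\alpha w_\alpha\omega_\alpha\Lambda_\alpha\fs$, where the local fit $\Lambda_\alpha\fs$ matches weighted moments of $\fs$ and barely exceeds its supremum norm. Then $\Pi_K(\fs-g)=0$, so the link condition applies, and $g$ stays below the clipping level. A network with $O(N_x)$ parameters emulates $g$ to any polynomial accuracy.

\section{Conclusion}

The projected learning rate of DFIV follows from one concentration lemma and one explicit approximant. The statistical argument uses only boundedness and covering numbers, so it applies to other hypothesis classes in either stage. We have not revisited the lower bounds of \citet{Kim25} or their passage from projected to non-projected rates.

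\appendix
\section*{\Large Appendix}

\section{Approximation by Sigmoid Neural Networks}\label{app:a}

In this appendix the domain is $[0,1]^d$.

\subsection{Smooth Approximation of Truncated Powers}

\begin{lemma}\label{thm:emul}
Fix $L\ge3$ and let $G(x)=\prod_{j=1}^{2d}(x_{i_j}-t_j)_+^r$ with $|t_j|\le r+1$. For each $\epsilon\in(0,1)$ there is an unclipped network $\check G$ of depth $L$, with $O(1)$ neurons and parameters of size $\lesssim\epsilon^{-O(1)}$, such that
\[
\norm{\check G-G}_\infty\lesssim\epsilon,\qquad\norm{\check G-G}_{W^r_\infty}\lesssim1.
\]
\end{lemma}

\begin{proof}
\emph{Polynomials.} Given $k\ge1$, choose $b$ with $\sigma^{(k)}(b)\ne0$. For $0<h\le1$,
\[
\frac{1}{h^k\sigma^{(k)}(b)}\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma(b+ihy)=y^k\int_{[0,1]^k}\frac{\sigma^{(k)}\big(b+hy(v_1+\dots+v_k)\big)}{\sigma^{(k)}(b)}\rd v.
\]
The right side is smooth in $(h,y)$ and equals $y^k$ at $h=0$. Powers of linear forms span all polynomials. Hence any fixed multivariate polynomial $Q$ is within $O(h)$, in $C^r$ on any fixed bounded set, of a network $Q_h$ with one hidden layer, $O(1)$ neurons and parameters $\lesssim h^{-O(1)}$.

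\emph{Truncated powers.} Let $H(v)=v^r(\sigma(v)-1_{\{v>0\}})$. On each half-line $H$ and its derivatives decay exponentially, and those of order below $r$ vanish at $0$. So $H\in W^r_\infty(\RR)$, and
\[
y^r\sigma(y/\epsilon)-y_+^r=\epsilon^rH(y/\epsilon)
\]
is $O(\epsilon)$ in $L^\infty$ and $O(1)$ in $W^r_\infty$. Put $y_j=x_{i_j}-t_j$. By the product rule, $G_\epsilon=\prod_jy_j^r\sigma(y_j/\epsilon)$ satisfies both bounds claimed for $\check G$.

\emph{Composition.} Let $Q(y,v)=\prod_jy_j^rv_j$. The network $Q_h\big((\mathrm{id}_h(y_j))_j,(\sigma(y_j/\epsilon))_j\big)$ has depth $3$. Its inner functions are bounded and have $C^r$ norm $O(\epsilon^{-r})$, with derivatives of order $i$ of size $O(\epsilon^{-i})$. By the chain and product rules it is within $O(h\epsilon^{-r})$ of $G_\epsilon$ in $C^r$. Take $h=\epsilon^{r+1}$; the network then has $C^r$ norm $O(1)$. Composing it with $L-3$ copies of $\mathrm{id}_h$ changes it by $O(h)$ in $C^r$ and gives $\check G$.
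\end{proof}

\subsection{Adaptive Spline Approximation}

We first construct local fits that preserve moments and almost preserve the supremum norm.

\begin{lemma}[local fits]\label{thm:local}
For each $\vartheta>0$ there is an integer $\kappa\ge0$ with the following property. For every index $\alpha$, of level $k$ say, there is a linear map $\Lambda_\alpha:L^1(\Omega_\alpha)\to P_{k+\kappa}|_{\Omega_\alpha}$ such that
\begin{enumerate}[label={\upshape(\roman*)},leftmargin=2em,itemsep=0pt]
\item $\Lambda_\alpha v=v$ and $\int(h-\Lambda_\alpha h)\,v\,\omega_\alpha\rd\mu=0$ for all $v\in P_k$ and $h\in L^1(\Omega_\alpha)$;
\item $\Lambda_\alpha$ has norm $O(1)$ on $L^u(\Omega_\alpha)$ for $1\le u\le\infty$, and norm at most $1+\vartheta$ on $L^\infty(\Omega_\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale by $x\mapsto2^kx-\ell$, so that $\alpha$ has level $0$ and $\Omega_\alpha$ becomes one of the finitely many boxes $\Omega\subseteq[0,r+1]^d$ with integer vertices. Let $\langle h,v\rangle=\int_\Omega hv\,\omega_\alpha\varrho\rd x$, where $\varrho\asymp1$ is the density of $\mu$ evaluated at the original point. Choose an orthonormal basis $(v_i)$ of $P_0|_\Omega$. By equivalence of norms in finite dimensions, the $v_i$ are bounded and Lipschitz with uniform constants. Define
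\[
Eh=\sum_i\langle h,v_i\rangle v_i,\qquad Dh=\sum_\beta\frac{\langle h,\omega_\beta\rangle}{\langle1,\omega_\beta\rangle}\,\omega_\beta,
\]
where $\omega_\beta$ runs over the B-splines of level $\kappa$ that do not vanish identically on $\Omega$. The operator $D$ is symmetric, and $Dh(x)$ is an average of values of $h$ within distance $O(2^{-\kappa})$ of $x$. So $D$ is a contraction on $L^\infty$, and $v_i-Dv_i$ is uniformly $O(2^{-\kappa})$. Set
\[
\Lambda_\alpha=I-(I-E)(I-D)(I-E)=D+E(I-D)+(I-E)(I-D)E.
\]
The first expression gives (i). The second shows that the range lies in $P_\kappa|_\Omega$. Moreover,
\[
E(I-D)h=\sum_i\langle h,v_i-Dv_i\rangle v_i,\qquad(I-D)Eh=\sum_i\langle h,v_i\rangle(v_i-Dv_i),
\]
so $\Lambda_\alpha$ has norm $1+O(2^{-\kappa})\le1+\vartheta$ on $L^\infty$ for large $\kappa$. With $\kappa$ fixed we have $\langle1,\omega_\beta\rangle\gtrsim1$. Thus $D$ and $E$ are bounded from $L^1$ to $L^\infty$, which gives the rest of (ii).
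\end{proof}

We will use two standard inequalities. Let $h\in C^{r-1}$ be a polynomial of bounded degree on each dyadic cube of side $2^{-k}$, and let $\Omega$ be a union of such cubes. For $0<p\le u\le\infty$,
\begin{equation}\label{eqn:inverse}
\norm{h}_{L^u(\Omega)}\lesssim2^{kd(1/p-1/u)}\norm{h}_{L^p(\Omega)},\qquad w_{r,p}(h,t)\lesssim(1\wedge2^kt)^r\norm{h}_p.
\end{equation}
Indeed, on each cube $J$, equivalence of norms bounds the derivatives of $h$ of order $i\ge0$ by $O(2^{k(i+d/p)}\norm{h}_{L^p(J)})$. The case $i=0$ and the inclusion $\ell^p\subseteq\ell^u$ give the first inequality. The second is trivial for $t\ge2^{-k}$. For smaller $t$, bound an $r$th difference by $O(t^r)$ times the $r$th derivatives on the $O(1)$ nearby cubes, and sum over cubes.

\begin{prop}\label{thm:spline}
Let $0<p,q\le\infty$, $p\vee1\le u\le\infty$, $\Delta:=d(1/p-1/u)<s<r$ and $\vartheta>0$. Let $f\in\Bs$ be bounded and let $K\ge0$ be an integer. There is a linear combination $g$ of $O(2^{Kd})$ products $\omega_\alpha\omega_\beta$, with levels $O(K+1)$ and coefficients $O(\norm{f}_\infty)$, such that
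\[
\norm{g}_\infty\le(1+\vartheta)\norm{f}_\infty,\quad\ \Pi_K(f-g)=0,\quad\ \norm{f-g}_u\lesssim2^{-Ks}\norm{f}_{\Bs},\quad\ \norm{g}_{\Bs}\lesssim\norm{f}_{\Bs}.
\]
\end{prop}

\begin{proof}
By homogeneity assume $\norm{f}_{\Bs}=1$. Write $f=\sum_jf_j$ as in Theorem~\ref{thm:dp}, and put $F_k=\sum_{j\le k}f_j$. Fix $0<\nu<(s-\Delta)\wedge(r-s)$ and let $c_k=\sup_j2^{-\nu|j-k|}2^{js}\norm{f_j}_p$. Then
\[
\norm{f_k}_p\le2^{-ks}c_k,\qquad c_j\le2^{\nu|j-k|}c_k,\qquad\norm{(c_k)}_{\ell^q}\lesssim1,
\]
where the last bound follows by replacing the supremum with an $\ell^q$ norm. Set $\rho=p\wedge1$, so that $\rho$th powers of $L^p$ and $\ell^p$ norms are subadditive.

\emph{Local errors.} For $|\alpha|=k$ let $e_\alpha=\norm{f-F_k}_{L^u(\Omega_\alpha)}$. By \eqref{eqn:inverse}, the series for $f$ converges in $L^u$ and $e_\alpha\lesssim\sum_{j>k}2^{j\Delta}\norm{f_j}_{L^p(\Omega_\alpha)}$. Bounded overlap gives
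\begin{equation}\label{eqn:local}
\norm{(e_\alpha)_{|\alpha|=k}}_{\ell^p}\lesssim\Big(\sum_{j>k}\big(2^{-j(s-\Delta)}c_j\big)^\rho\Big)^{1/\rho}\lesssim2^{-k(s-\Delta)}c_k.
\end{equation}
Call $\alpha$ \emph{heavy} if $|\alpha|\ge K$ and $e_\alpha>\tau:=2^{-K(s+d/u)}$. If $p<\infty$, then by \eqref{eqn:local} the number of heavy indices of level $k$ is
\[
\lesssim\tau^{-p}2^{-kp(s-\Delta)}=2^{Kd}\,2^{-(k-K)p(s-\Delta)}.
\]
If $p=\infty$, then \eqref{eqn:local} leaves no heavy index above level $K+O(1)$. In both cases there are $O(2^{Kd})$ heavy indices, all of level $O(K+1)$.

\emph{Construction.} Start from $1=\sum_{|\alpha|=K}\omega_\alpha$. For $k=K,K+1,\dots$ in turn, expand every heavy B-spline of level $k$ in the current sum into its children. The process ends with
\[
1=\sum_{\alpha\in\II}w_\alpha\omega_\alpha,\qquad w_\alpha>0,\qquad e_\alpha\le\tau\quad(\alpha\in\II).
\]
Each $\alpha\in\II$ has level $K$ or is a child of a heavy index, so $|\II|\lesssim2^{Kd}$. Define
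\[
g=\sum_{\alpha\in\II}w_\alpha\omega_\alpha\,\Lambda_\alpha f.
\]
We have $w_\alpha\le1/\norm{\omega_\alpha}_\infty\lesssim1$. By equivalence of norms on the rescaled boxes, $\Lambda_\alpha f$ is a combination of $O(1)$ B-splines of level $|\alpha|+\kappa$ with coefficients $O(\norm{f}_\infty)$. So $g$ has the stated form.

\emph{The first three properties.} At each point, $g$ is a convex combination of the local fits, so $\norm{g}_\infty\le(1+\vartheta)\norm{f}_\infty$. Every term of $f-g=\sum_\alpha w_\alpha\omega_\alpha(f-\Lambda_\alpha f)$ is orthogonal to $P_{|\alpha|}\supseteq P_K$, so $\Pi_K(f-g)=0$. Next, $f-\Lambda_\alpha f=(I-\Lambda_\alpha)(f-F_{|\alpha|})$ has norm $\lesssim e_\alpha\le\tau$ in $L^u(\Omega_\alpha)$. By convexity and $w_\alpha\omega_\alpha\le1$,
\[
\norm{f-g}_u\le\big\lVert\big(\norm{f-\Lambda_\alpha f}_{L^u(\Omega_\alpha)}\big)_{\alpha\in\II}\big\rVert_{\ell^u}\lesssim2^{Kd/u}\tau=2^{-Ks}.
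\]

\emph{The Besov norm.} The function $\chi_k=1-\sum_{\alpha\in\II,\,|\alpha|<k}w_\alpha\omega_\alpha$ lies in $P_k$, takes values in $[0,1]$, and vanishes for large $k$. Substituting $\Lambda_\alpha f=F_{|\alpha|}+\Lambda_\alpha(f-F_{|\alpha|})$ into the definition of $g$ yields
\[
g=\sum_{k\ge0}h_k,\qquad h_k=\chi_kf_k+\sum_{\alpha\in\II,\,|\alpha|=k}w_\alpha\omega_\alpha\Lambda_\alpha(f-F_k).
\]
H\"older's inequality gives $\norm{\Lambda_\alpha(f-F_k)}_{L^p(\Omega_\alpha)}\lesssim2^{-k\Delta}e_\alpha$. By bounded overlap and \eqref{eqn:local}, $\norm{h_k}_p\lesssim2^{-ks}c_k$, and in particular $\norm{g}_p\lesssim1$. Since $h_k$ is a sum of products of two elements of $P_{k+\kappa}$, \eqref{eqn:inverse} applies to it, and
\[
w_{r,p}(g,2^{-j})^\rho\lesssim\sum_{k\ge0}\big((1\wedge2^{k-j})^r\,2^{-ks}c_k\big)^\rho\lesssim(2^{-js}c_j)^\rho
\]
because $\nu<s\wedge(r-s)$. Hence $\norm{g}_{\Bs}\lesssim1+\norm{(c_j)}_{\ell^q}\lesssim1$.
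\end{proof}

\subsection{Error Rates in Besov Space}

\begin{thm}\label{thm:appx}
Let $d(1/p-1/2)_+<s<r$, and let $\PP$ be a probability measure on $[0,1]^d$ which has a bounded density if $s\le d/p$. Fix $\gamma\ge0$, $L\ge3$ and $0<C<\underline C$, and let $a$ be a sufficiently large constant. For every $N\ge1$ and every $f\in\Bs$ with $|f|\le C$ there are $g\in\Bs$ and $\psi\in\FF(N)$ such that, with $K=\lfloor d^{-1}\log_2N\rfloor$,
\begin{gather*}
\Pi_K(f-g)=0,\qquad\norm{f-g}_{L^2(\PP)}\lesssim N^{-s/d}\norm{f}_{\Bs},\\
\norm{\psi-g}_\infty\le N^{-(s+\gamma)/d},\qquad\norm{\psi}_{\Bs}\lesssim1+\norm{f}_{\Bs}.
\end{gather*}
\end{thm}

\begin{proof}
Let $u=\infty$ if $s>d/p$ and $u=p\vee2$ otherwise, so that $d(1/p-1/u)<s$. Choose $\vartheta>0$ with $(1+\vartheta)C<\underline C$ and take $g$ from Proposition~\ref{thm:spline}. We have $\norm{f-g}_{L^2(\PP)}\lesssim\norm{f-g}_u$, by continuity in the first case and by the density bound in the second. This proves the first two claims.

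By \eqref{eqn:iota}, $g=\sum_ib_iG_i$ with $O(N)$ functions $G_i$ of the form in Lemma~\ref{thm:emul} and $B:=\sum_i|b_i|\lesssim N^{O(1)}$. Placing their emulations side by side gives a network $\check g=\sum_ib_i\check G_i$ with $O(N)$ neurons and nonzero parameters. It satisfies $\norm{\check g-g}_\infty\lesssim B\epsilon$ and $\norm{\check g-g}_{W^r_\infty}\lesssim B$. Therefore
\[
w_{r,p}(\check g-g,t)\lesssim B(\epsilon\wedge t^r),\qquad\text{whence}\qquad\norm{\check g-g}_{\Bs}\lesssim B\epsilon^{1-s/r}.
\]
Take $\epsilon=(2N)^{-c}$ for a large constant $c$. Then $\norm{\check g-g}_{\Bs}\le1$, $\norm{\check g-g}_\infty\le N^{-(s+\gamma)/d}$ and $\norm{\check g}_\infty\le\underline C$. The clip leaves $\check g$ unchanged, so $\psi=\check g$ belongs to $\FF(N)$ once $a$ is large.
\end{proof}

Below, a $\delta$-net of a class is a subset that approximates every member within $\delta$ in the supremum norm.

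\begin{lemma}[covering number]\label{thm:entropy}
For $a\ge d$ and $0<\delta\le1$, the class $\FF(N)$ has a $\delta$-net of log-cardinality $\lesssim N\log(2N/\delta)$.
\end{lemma}

\begin{proof}
Round every parameter toward zero to a multiple of $\delta'=\delta(2WM)^{-L}$; the network stays in the class. All inputs and activations lie in $[0,1]$, and $\sigma$ and the clip are $1$-Lipschitz. So the largest change $\delta_l$ in an output of the $l$th affine map satisfies $\delta_l\le WM\delta_{l-1}+2W\delta'$ with $\delta_0=0$, which gives $\delta_L\le\delta$. There are at most $2LW^2$ parameters, hence at most $(2LW^2)^S(2M/\delta'+1)^S$ rounded networks. Now insert the values of $W,S,M$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:b}

\subsection{A Uniform Bound for Excess Losses}

\begin{lemma}\label{thm:conc}
Let $\mathbb P_n$ be the empirical mean over $n$ i.i.d.\ copies of a pair $(V,Z)$, and fix $b\ge1$. Let $\Phi$ be a class of functions of $Z$ bounded by $b$, and let $\mathcal Y$ be a class of functions of $(V,Z)$ with an envelope $y^*$ satisfying $\E y^*\le2b$. Suppose that for each $y\in\mathcal Y$ the mean $\bar y=\E[y\mid Z]$ is bounded by $b$, and that $y-\bar y$ is $b$-subgaussian given $Z$. If $\mathcal Y\times\Phi$ has a $1/n$-net of size $\mathcal N$, then there is a random variable $\Gamma\ge0$ with $\E\Gamma\lesssim b^2\log(2\mathcal N)/n$ such that
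\[
\Big|\mathbb P_n\big[(y-\phi)^2-(y-\bar y)^2\big]-\norm{\phi-\bar y}^2\Big|\le\tfrac12\norm{\phi-\bar y}^2+\Gamma\qquad\text{for all }(y,\phi)\in\mathcal Y\times\Phi.
\]
\end{lemma}

\begin{proof}
Fix a pair and put $h=\phi-\bar y$, so that $|h|\le2b$. The expression in brackets is $U=h^2-2h(y-\bar y)$. Let $t_0=1/(36b^2)$ and $t=\pm t_0$. Conditioning on $Z$, and then using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E e^{tU}\le\E e^{(t+2b^2t^2)h^2}\le1+(t+18b^2t^2)\norm{h}^2\le e^{(t+t_0/2)\norm{h}^2}.
\]
By independence, both variables $\zeta_\pm=\pm(\mathbb P_nU-\norm{h}^2)-\frac12\norm{h}^2$ satisfy $\E e^{nt_0\zeta_\pm}\le1$. Let $\Gamma_0$ be the maximum of $0$ and all the $\zeta_\pm$ over the net. Jensen's inequality gives $e^{nt_0\E\Gamma_0}\le\E e^{nt_0\Gamma_0}\le1+2\mathcal N$.

Moving an arbitrary pair to the net changes each of $y,\bar y,\phi$ by at most $1/n$. This changes $U$ by $O((b+y^*)/n)$ and $\norm{h}^2$ by $O(b/n)$. So $\Gamma=\Gamma_0+c(b+\mathbb P_ny^*)/n$ works for an absolute constant $c$.
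\end{proof}

\subsection{The Two-Stage Oracle Inequality}

Recall that $\Ap(\psi)=\inf_{\phi\in\FF_z}\norm{\phi-T\psi}^2$.

\begin{prop}\label{thm:oracle}
In the setting of Theorem~\ref{thm:main}, there is a random variable $\Gamma$ with $\E\Gamma\lesssim\varepsilon_{m,n}^2$ such that for every $\psi\in\Psi$,
\begin{equation}\label{eqn:oracle}
\norm{T\fh-T\fs}^2+4\lambda R(\fh)\le12\norm{T\psi-T\fs}^2+4\lambda R(\psi)+36\Ap(\psi)+6\Ap(\fh)+\Gamma.
\end{equation}
\end{prop}

\begin{proof}
Let $b\ge1$ exceed $\sigma_1$ and all clipping levels. Apply Lemma~\ref{thm:conc} to the first sample, with $\Phi=\FF_z$ and $\mathcal Y=\{\psi(X):\psi\in\FF_x\}$; the subgaussian condition holds by Hoeffding's lemma. Call the resulting variable $\Gamma_1$. By \eqref{eqn:s1}, $\frac12\norm{\hat T\psi-T\psi}^2-\Gamma_1\le\frac32\norm{\phi-T\psi}^2+\Gamma_1$ for all $\psi$ and $\phi$. That is,
\begin{equation}\label{eqn:one}
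\norm{\hat T\psi-T\psi}^2\le3\Ap(\psi)+4\Gamma_1\qquad\text{simultaneously for all }\psi\in\FF_x.
\end{equation}
Apply the lemma again to the second sample, with $\Phi=\FF_z$ and $\mathcal Y=\{Y\}$, to obtain $\Gamma_2$. Here $\bar y=T\fs$ and $\E|Y|\le C+\sigma_1\le2b$. Every $\hat T\psi$ lies in $\FF_z$, so \eqref{eqn:s2} gives in the same way
\begin{equation}\label{eqn:two}
\norm{\hat T\fh-T\fs}^2+2\lambda R(\fh)\le3\norm{\hat T\psi-T\fs}^2+2\lambda R(\psi)+4\Gamma_2+2/n\qquad(\psi\in\Psi).
\end{equation}
Now use $\norm{v+v'}^2\le2\norm{v}^2+2\norm{v'}^2$ and \eqref{eqn:one} to replace $\hat T$ by $T$ on both sides of \eqref{eqn:two}. This yields \eqref{eqn:oracle} with $\Gamma=56\Gamma_1+8\Gamma_2+4/n$. Since $N_x\le m$ and $N_z\le m\wedge n$, Lemma~\ref{thm:entropy} gives
\[
\E\Gamma\lesssim\frac{(N_x+N_z)\log m}{m}+\frac{N_z\log n}{n}\lesssim\frac{N_x\log m}{m}+\frac{N_z\log(m\wedge n)}{m\wedge n}=\varepsilon_{m,n}^2.\qedhere
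\]
\end{proof}

\subsection{Putting Things Together}

\paragraph{Stage 2 approximation.} Apply Theorem~\ref{thm:appx} to $\fs$ with $\PP=\PP_\XX$, $N=N_x$ and $\gamma=\gamma_1$. We obtain $g$ and a network $\psi^*\in\FF_x$ with $\norm{\psi^*}_{\Bs}\lesssim1$. Thus $\psi^*\in\Psi$ in all three cases, and $R(\psi^*)\lesssim1$ in case (b). Since $\Pi_K(\fs-g)=0$, Assumption~\ref{ass:link} applied to $\fs-g$ gives
\[
\norm{T\psi^*-T\fs}\lesssim\norm{\psi^*-g}_\infty+2^{-\gamma_1K}\norm{\fs-g}_{L^2(\PP_\XX)}\lesssim N_x^{-(s+\gamma_1)/d_x}\lesssim\varepsilon_{m,n}.
\]

\paragraph{Stage 1 approximation.} For $\psi\in\FF_x$ we have $|T\psi|\le\bar C$, which is below the lower clipping level of $\FF_z$. Apply Theorem~\ref{thm:appx} to $T\psi$ on $\ZZ$, with $\PP=\PP_\ZZ$, $N=N_z$, $\gamma=0$ and any spline degree above $s'$. This gives $\Ap(\psi)\lesssim N_z^{-2s'/d_z}(1+\norm{T\psi}_{B^{s'}_{p',q'}}^2)$. Since $\norm{\psi}_p\le\bar C$, it follows that
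\begin{equation}\label{eqn:A}
\Ap(\psi)\lesssim\frac{\varepsilon_{m,n}^2}{\log(m\wedge n)}\times\begin{cases}1+|\psi|_{\Bs}^2&\text{under Assumption \ref{ass:smooth}},\\[2pt]1&\text{under Assumption 4*}.\end{cases}
\end{equation}

\paragraph{The three cases.} In cases (a) and (c), \eqref{eqn:A} shows that $\Ap\lesssim\varepsilon_{m,n}^2$ on all of $\Psi$. Taking expectations in \eqref{eqn:oracle} with $\psi=\psi^*$ proves the theorem.

In case (b), we may assume that $m\wedge n$ exceeds any given constant, since otherwise $\varepsilon_{m,n}\gtrsim1$ and the risk is at most $(2\bar C)^2$. As $|\psi|_{\Bs}^2\le1+R(\psi)$ and $\lambda\asymp\varepsilon_{m,n}^2$, \eqref{eqn:A} then gives $6\Ap(\psi)\le\lambda(1+R(\psi))$ for every $\psi\in\FF_x$. Substituting into \eqref{eqn:oracle},
\[
\norm{T\fh-T\fs}^2+3\lambda R(\fh)\le12\norm{T\psi^*-T\fs}^2+10\lambda R(\psi^*)+7\lambda+\Gamma.
\]
The right side has expectation $\lesssim\varepsilon_{m,n}^2$, which completes the proof. \qed

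\end{document}
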